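# The Price of Dependence in Combinatorial Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial cascading bandit, an agent plays a feasible tuple of at most $K$ out of $L$ items and sees where the first failure, or the first click, occurs. With independent item weights, the regret is $\tilde O(\mathrm{poly}(L)\sqrt n)$ on every feasible set, and experiments suggest that dependence does little harm. We determine how much of this guarantee survives without independence. In $L^d$ steps, the best approximation factor attainable on all feasible sets is $\Theta(K/d)$, for both the conjunctive and the disjunctive objective. In our examples, one solution succeeds with probability $1 - O(d/K)$, while all others succeed with probability $O(d/K)$ and generate identically distributed feedback. Thus a constant factor can require $L^{\Omega(K)}$ steps, although $L^{O(\sqrt K)}$ steps suffice with semi-bandit feedback. For the disjunctive objective, we also show that a constant factor requires $\exp(L^{\Omega(1)})$ steps on the paths of a series-parallel network, and that recursive greedy attains the optimal trade-off at long horizons.

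## 1 Introduction

Many decisions consist of choosing a sequence of items that are examined until one of them ends the process. A packet follows a route until it meets a broken link. A user reads a list until an item attracts them. In the first case the agent wants the process to reach the end, and the objective is *conjunctive*. In the second case it wants the process to stop, and the objective is *disjunctive*.

Kveton *et al.* [1] introduced *combinatorial cascading bandits* to model learning in these problems. Their algorithm, CombCascade, extends cascading bandits [2] to arbitrary feasible sets, and its regret bound does not involve the number of feasible solutions. The analysis needs independent item weights. Yet the algorithm also did well in their disjunctive experiment with correlated movie ratings. They expected similar behavior in other domains and left its explanation open.

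Later work sharpened the bounds under independence [3, 4, 5]. Without independence, the natural goal is to earn a constant fraction of the optimal reward. For the disjunctive objective this is possible when every list of $K$ items is feasible [7, 8]. We ask whether such a guarantee extends to the feasible sets of [1], as the guarantees under independence do.

We show that it does not, and we find the exact order of the loss. Section 2 describes the model. In Section 3.1, we prove a lower bound for general feasible sets and another for paths. Both hold for all algorithms, with unlimited computation. In Section 3.2, we give matching upper bounds. In Section 3.3, we compare the bounds and show that dependence separates cascade feedback from semi-bandit feedback.

## 2 Combinatorial Cascading Bandits with Dependent Weights

### 2.1 Setting

We use the model of [1] without its independence assumption. The ground set $E$ has $L \ge 2$ items. The feasible set $\Theta$ is a known set of tuples of at most $K$ distinct items, and it covers $E$. We also treat tuples as sets, and write $[k] = \{1, \dots, k\}$.

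We describe the binary weights at time $t$ by the *stop set* $\mathbf Z_t \subseteq E$. It consists of the items of weight zero under the conjunctive objective, and of the items of weight one under the disjunctive objective. The stop sets are drawn i.i.d. from an unknown and arbitrary distribution $P$. At time $t$, the agent plays $\mathbf A_t \in \Theta$. It observes the position $\mathbf O_t$ of the first item of $\mathbf A_t$ that lies in $\mathbf Z_t$, where $\mathbf O_t = \infty$ if there is none. For $S \subseteq E$, let
$$g(S) = P(\mathbf Z \cap S \ne \emptyset).$$
This function is monotone and submodular. The expected reward is $f = g$ under the disjunctive objective and $f = 1 - g$ under the conjunctive objective. The optimal reward, the average reward and the regret are
$$f^* = \max_{A \in \Theta} f(A), \qquad \bar f_n = \frac1n \sum_{t=1}^n \mathbb E[f(\mathbf A_t)], \qquad R(n) = n(f^* - \bar f_n).$$

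### 2.2 Approximation Factors

An algorithm attains *factor $\alpha$* at horizon $n$ if, for every $P$ and up to an additive error of $O(1/L)$,
$$\bar f_n \ge f^*/\alpha \quad \text{(disjunctive)}, \qquad\qquad 1 - \bar f_n \le \alpha(1 - f^*) \quad \text{(conjunctive)}.$$
In both cases, the agent's stopping probability is within a factor $\alpha$ of the best one.

### 2.3 Stop Vectors

Our hard feasible sets are *layered*: $E$ is partitioned into $E_1, \dots, E_K$, and every solution has the form $A = (a_1, \dots, a_K)$ with $a_k \in E_k$. For a signed measure $\sigma$ on the subsets of $E$, define the *stop vector* $H_\sigma(A) \in \mathbb R^K$ by
$$H_\sigma(A)_k = \sum_{Z \subseteq E} \sigma(Z)\, \mathbb 1\{a_1, \dots, a_{k-1} \notin Z,\ a_k \in Z\}.$$
When $\sigma$ is a probability distribution, this vector determines the distribution of the feedback. The *width* of $Z$ is the number of layers that it meets, and
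$$\mathrm{cost}(\sigma) = \sum_{Z \subseteq E} |\sigma(Z)|\, \mathrm{width}(Z).$$
We write $\langle Z \rangle$ for the unit mass at $Z$.

## 3 Analysis

### 3.1 Lower Bounds

Our main result is the following.

**Theorem 1.** *Let $d \ge 1$ be an integer and $K$ an even integer with $\delta = 400d/K \le 1/2$. Let $q \ge K$ be a prime and $L = Kq^{2d}$. There is a feasible set $\Theta$ of $K$-tuples over $L$ items, with $|\Theta| \ge L^d$, for which the following holds. For either objective, any algorithm and any $n$, there is a distribution $P$ such that*
$$f^* \ge 1 - \delta, \qquad \bar f_n \le \delta + n/|\Theta|.$$

*Proof.* Appendix A has the details, and we outline them here. We plant a good solution $V$ and give all other solutions exactly the same feedback distribution.

Consider the disjunctive objective. The items of $V$ must attract different users, and the agent can guess a few of these items. So each user must be intercepted before reaching their item of $V$, unless the agent plays all of $V$. But interceptions are clicks too, so they must be rare. We reconcile these requirements by building $\Theta$ from symmetric bivariate polynomials. Then any item outside $V$ shares a solution with fewer than $2d$ items of $V$, and it has to intercept only an $O(d/K)$ fraction of the users.

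This hides $V$ only approximately, which is not enough over $L^d$ steps. We cancel the remaining signal with a signed measure of cost $O(d/K)$. The next lemma replaces that signed measure by a nonnegative one.

**Lemma 1.** *Let $\Theta$ be layered and $\Theta' \subseteq \Theta$. Let $\mu$ be a nonnegative measure, $\sigma$ a signed measure and $c: E \to \mathbb R$ a function such that*
$$H_{\mu + \sigma}(A)_k = c(a_k) \quad \text{for all } A \in \Theta',\ k \in [K].$$
*Put $\Gamma = \sum_k \max_{E_k} c$ and $\gamma = \sum_k (\max_{E_k} c - \min_{E_k} c)$. Then there is a nonnegative measure $\mu'$ of mass at most $\gamma + \mathrm{cost}(\sigma)$ such that $H_{\mu + \mu'}(A)$ is the same vector for all $A \in \Theta'$. The sum of its entries lies in $[\Gamma, \Gamma + \mathrm{cost}(\sigma)]$.*

Once the feedback is uninformative, the agent can only search blindly.

**Lemma 2.** *Let $Q$ be a feedback distribution. Suppose that each $V \in \Theta$ has a distribution $P_V$ and a set $N_V \subseteq \Theta$ such that, under $P_V$, every $A \notin N_V$ has feedback distribution $Q$ and $f(A) \le \delta$. Suppose also that each $A$ lies in $N_V$ for at most an $\eta$ fraction of all $V$. Then any algorithm has $\bar f_n \le \delta + n\eta$ under some $P_V$.*

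We apply this lemma with $N_V = \{V\}$. ∎

On this feasible set, no algorithm improves on treating the solutions as unrelated arms.

**Corollary 1.** *Suppose that $\delta \le 1/4$ in Theorem 1. Then the minimax regret on $\Theta$ is within absolute constant factors of $\min\{n, \sqrt{|\Theta| n}\}$, for either objective and all $n$. The choice $d = \lfloor K/1600 \rfloor$ gives $|\Theta| = L^{\Omega(K)}$.*

The feasible set in Theorem 1 is algebraic. Our second bound concerns paths, where CombCascade runs in polynomial time. Here the disjunctive objective models, for example, a request that travels until it finds a cached copy of a file.

**Theorem 2.** *Let $h, r \ge 1$ be integers and $K = (32hr^4)^h$. There is a directed series-parallel network with $L \le K^3$ links, whose source-sink paths all have $K$ links, for which the following holds. Let $\Theta$ be the set of these paths and let the objective be disjunctive. For any algorithm and any $n$, there is a distribution $P$ such that*
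$$f^* \ge 1 - 3/h, \qquad \bar f_n \le 3/h + n \exp(-r).$$

*Proof.* See Appendix B. The network has $h$ nested levels of choices. Each user picks one level at random and is intercepted by links that depart from the planted path at that level. A link departs at only one level, so it collects only a $1/h$ share of the clicks. We remove the remaining signal using Markov's inequality for polynomials and Lemma 1. ∎

Fixing $h$ and letting $r$ grow shows that any constant factor requires $\exp(L^{\Omega(1)})$ steps on paths. At polynomial horizons, the factor is $\Omega(\log K/\log\log K)$.

### 3.2 Upper Bounds

Simple algorithms match both lower bounds.

**Theorem 3.** *Let $\Theta$ be arbitrary, $d \in [K]$, $\kappa = \lceil K/d \rceil$ and $n \ge 2$. For each objective, there is an algorithm such that, for every $P$,*
$$\bar f_n \ge f^*/\kappa - O\big(\sqrt{L^d/n}\big) \qquad \text{(disjunctive)},$$
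$$1 - \bar f_n \le \kappa(1 - f^*) + O\big(\sqrt{\kappa L^d \log(n)/n}\big) \qquad \text{(conjunctive)}.$$

*Proof.* See Appendix C.1. We cut each solution into at most $\kappa$ segments and treat the segments as items. ∎

**Theorem 4.** *Let $\Theta$ be the set of source-sink paths of a directed acyclic graph and let the objective be disjunctive. Let $b \ge 2$ and $h \ge 1$ be integers with $b^h \ge K$, and let $\varepsilon \in (0, 1/2]$. For every $P$, a path $A$ with $f(A) \ge f^*/(h+1) - \varepsilon$ can be found with probability at least $1 - \varepsilon$ in $L^{O(bh)} \varepsilon^{-2} \log(1/\varepsilon)$ steps.*

*Proof.* See Appendix C.2. We use the recursive greedy algorithm of Chekuri and Pál [12]. It evaluates $g$ only on prefixes of feasible paths, and cascade feedback reveals these values. ∎

### 3.3 Discussion

Our results determine the best factor, in the worst case over each class of feasible sets.

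| Feasible sets | Objective | Horizon | Best factor |
|---|---|---|---|
| Arbitrary | Either | $n = L^d$, $\ 5 \le d \le K$ | $\Theta(K/d)$ |
| Paths in acyclic graphs, $L \le K^3$ | Disjunctive | $\log^3 K \le \log n \le K$ | $\Theta(\log K/\log\log n)$ |

For the first row, apply Theorem 1 with $d + 1$ and Theorem 3 with $d - 4$. The additive terms are then $O(1/L)$.

For the second row, let $K$ be large. Apply Theorem 2 with $r = \lceil 2\log n \rceil$ and $h = \lfloor \log K/(6\log\log n) \rfloor$, so that its paths have at most $K$ links. Apply Theorem 4 with $b = \lceil \log^{1/4} n \rceil$, $h = \lceil \log_b K \rceil$ and $\varepsilon = n^{-1/4}$. It uses $n^{1/2 + o(1)}$ steps, after which we commit to its output. In both rows, the lower bound is trivial when the stated factor is $O(1)$.

These bounds delimit what the recommendation experiment in [1] can indicate. Its feasible set consists of all orderings of the bases of a matroid. There the agent can estimate $g(S)$ for any independent set $S$ by listing $S$ first, so the greedy algorithm gives factor $2$ under any dependence [9]. No such guarantee exists for paths or for general feasible sets. Nor can the agent detect that independence fails before it comes close to the planted solution. In our examples, the feedback distribution $Q$ also arises from independent weights whose means depend only on the layer.

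Kveton *et al.* [1] found it surprising that their bounds nearly match those for semi-bandit feedback. This too relies on independence, as approximate inclusion-exclusion [18] shows.

**Proposition 1.** *Suppose that the agent observes the weights of all items that it plays, or that $\Theta$ is closed under reordering. For either objective, every $P$ and $\varepsilon \in (0, 1/2]$, an $\varepsilon$-optimal solution can be found with probability at least $1 - \varepsilon$ in $L^{O(\sqrt{K\log(1/\varepsilon)})} \varepsilon^{-2}\log(1/\varepsilon)$ steps.*

We prove this in Appendix C.3. On the feasible set of Corollary 1, constant accuracy therefore takes $L^{O(\sqrt K)}$ steps with semi-bandit feedback and $L^{\Omega(K)}$ steps with cascade feedback.

## 4 Related Work

Under independence, Wang and Chen [3] removed the factor $1/f^*$ from the bounds of [1], and Liu *et al.* [4] replaced the factor $K$ by logarithmic terms. Their framework admits some correlated outcomes. However, it requires that the mean weights determine the expected reward and that the observed weights are unbiased, and both conditions fail in our setting. Vial *et al.* [5] found the minimax regret of cascading bandits up to logarithms. Sharon and Zhang [6] recently studied paths with independent links. For arbitrary users and unconstrained lists, a $1 - 1/e$ fraction of the optimal reward is attainable [7, 8].

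Two lower bounds are closest to ours. Chen *et al.* [11] showed that adversarial combinatorial bandits with a non-polynomial link function have regret $\Omega_K(\min\{n, \sqrt{L^K n}\})$. They also make all suboptimal solutions indistinguishable. Their feedback is different, and their argument does not control how the gap depends on $K$. Kwon *et al.* [10] proved an exponential lower bound for latent MDPs, in which every wrong action sequence generates the same observations. The identity behind Lemma 1 adapts their cancellation idea. At horizon $K$, the optimal value in their example is $1/K$. In contrast, our gaps tend to one, we cover the disjunctive objective, and we obtain the optimal trade-off between the horizon and the approximation factor.

Maximizing a known submodular function over paths is the submodular orienteering problem [12]. See [15] for recent progress. It has nearly logarithmic hardness of approximation under complexity assumptions [13, 14], and the hard instances of [13] also lose a factor equal to the height of a tree. Theorem 2 is unconditional and limits what can be learned from the feedback.

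The symmetric polynomials in Theorem 1 come from the key distribution scheme of Blom [16], in the form given by Blundo *et al.* [17].

## 5 Conclusions

Without independence, the best approximation factor in combinatorial cascading bandits is $\Theta(K/d)$ after $L^d$ steps. For the disjunctive objective on paths, it is $\Theta(\log K/\log\log n)$ at long horizons. Any explanation of the robustness of CombCascade must therefore restrict the feasible set or the dependence.

Three questions remain. Theorem 1 needs $L \ge K^{2d+1}$, which is polynomial in $K$ only for constant $d$, and we do not know the best trade-off for smaller ground sets. For paths at polynomial horizons, we prove a lower bound but no matching upper bound. Finally, our examples fix the order of the items, and we leave open the best factor when the agent may reorder them.

## A Proof of Theorem 1

We define the feasible set in Appendix A.1 and build the signed correction in Appendix A.2. We treat the two objectives in Appendices A.3 and A.4. We conclude, and prove Corollary 1, in Appendix A.5.

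Throughout, let
$$r = 2d, \qquad M = K/2, \qquad \beta = 3r/M = 0.03\,\delta \le 0.015.$$
We split the positions into the *front* $F = \{1, \dots, M\}$ and the *back* $B = \{M+1, \dots, K\}$.

### A.1 The Feasible Set

Since $q \ge K$, the positions $1, \dots, K$ are distinct elements of $\mathbb F_q$. Layer $E_k$ consists of all pairs $(k, \pi)$, where $\pi$ is a univariate polynomial over $\mathbb F_q$ of degree less than $r$. So there are $Kq^r = L$ items.

For each symmetric polynomial $p(x, y)$ over $\mathbb F_q$ of degree less than $r$ in each variable, $\Theta$ contains the solution
$$A_p = \big((1, p(1, \cdot)), \dots, (K, p(K, \cdot))\big).$$
These solutions cover $E$, because $(k, \pi) \in A_p$ for $p(x,y) = \pi(x) + \pi(y) - \pi(k)$. They are distinct, because $K \ge r$. Hence
$$|\Theta| = q^{r(r+1)/2} = (q^{r+1})^d \ge L^d.$$

We first plant $V = A_0 = (v_1, \dots, v_K)$. For $C \subseteq [K]$, let $V[C] = \{v_k : k \in C\}$. The *signature* of an item $e = (j, \pi) \notin V$ is
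$$s(e) = \{k \in [K] : \pi(k) = 0\}.$$
Since $\pi \ne 0$, we have $|s(e)| \le r - 1$. For a solution $A = A_p$, define
$$X = \{k : a_k = v_k\}, \qquad x_k = \mathbb 1\{k \in X\}, \qquad \rho = |X \cap F|/M.$$
If $k \in X$, then $p(j, k) = p(k, j) = 0$ for all $j$. Therefore
$$X \subseteq s(a_j) \quad \text{for every } j \notin X. \tag{1}$$
In particular, every $A \ne V$ has $|X| \le r - 1$ and $\rho < 1$.

### A.2 A Correction of Small Cost

We construct a signed measure $\sigma$ such that, for all $A \ne V$,
$$H_\sigma(A)_k = \begin{cases} 0 & k \in F, \\ \rho\, x_k/M & k \in B, \end{cases} \qquad\qquad \mathrm{cost}(\sigma) \le 25\beta. \tag{2}$$

**Two identities.** Let $Y \in \{F, B\}$. Let $\mathbf C \subseteq Y$ contain each position independently with probability $1/r$. For $e \notin V$, write $s = s(e) \cap Y$ and define
$$\phi_Y(e, C) = r\,(1 - 1/r)^{1 - |s|}\, \mathbb 1\{|C \cap s| = 1\},$$
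$$\psi_Y(e, C) = |s|\,(1 - 1/r)^{-|s|}\, \mathbb 1\{C \cap s = \emptyset\} - \phi_Y(e, C).$$
Since $(1 - 1/r)^{-(r-1)} < 3$, we have $0 \le \phi_Y \le 3r$ and $|\psi_Y| \le 3r$.

Suppose that $e \in A$. Then $X \cap Y \subseteq s$ by (1). For each $k \in s$, the event $\mathbf C \cap s = \{k\}$ contributes exactly $1$ to the expectation of $\phi_Y$. It follows that
$$\mathbb E\big[\phi_Y(e, \mathbf C)\, \mathbb 1\{k = \min(\mathbf C \cap X)\}\big] = x_k \quad \text{for } k \in Y, \tag{3}$$
$$\mathbb E\big[\psi_Y(e, \mathbf C)\, \mathbb 1\{\mathbf C \cap X = \emptyset\}\big] = |s| - |s \setminus X| = |X \cap Y|, \tag{4}$$
where $\min \emptyset = \infty$.

**The terms of a series.** Fix $i \ge 0$. Draw $\mathbf j$ uniformly from $F$. Draw $\mathbf C_0 \subseteq B$ and $\mathbf C_1, \dots, \mathbf C_i \subseteq F$ as above, all independently. Define $\lambda: E_{\mathbf j} \to \mathbb R$ by $\lambda(v_{\mathbf j}) = 0$ and
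$$\lambda(e) = \frac{\phi_B(e, \mathbf C_0)}{M} \prod_{l=1}^i \frac{\psi_F(e, \mathbf C_l)}{M} \quad \text{for } e \ne v_{\mathbf j}.$$
Then $|\lambda| \le \beta^{i+1}$. The level sets $G_\theta^\pm = \{e \in E_{\mathbf j} : \pm\lambda(e) \le \theta\}$ satisfy
$$\int_0^{\beta^{i+1}} \big(\mathbb 1\{e \notin G_\theta^+\} - \mathbb 1\{e \notin G_\theta^-\}\big)\, d\theta = \lambda(e) \quad \text{for } e \in E_{\mathbf j}. \tag{5}$$
Let $W = V[\mathbf C_1 \cup \dots \cup \mathbf C_i]$. For $G \subseteq E_{\mathbf j}$, put
$$D(G) = \langle G \cup W \cup V[\mathbf C_0] \rangle - \langle G \cup W \rangle.$$
The two sets agree in the front, so $H_{D(G)}(A)$ vanishes there. For $k \in B$,
$$H_{D(G)}(A)_k = \mathbb 1\{a_{\mathbf j} \notin G\}\; \mathbb 1\{k = \min(\mathbf C_0 \cap X)\} \prod_{l=1}^i \mathbb 1\{\mathbf C_l \cap X = \emptyset\}.$$
Now define
$$\sigma_i = \mathbb E \int_0^{\beta^{i+1}} \big(D(G_\theta^+) - D(G_\theta^-)\big)\, d\theta.$$
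By (5), the integral replaces the first indicator by $\lambda(a_{\mathbf j})$. This is zero when $\mathbf j \in X$. With probability $1 - \rho$ we have $\mathbf j \notin X$, and then (3) and (4) apply with $e = a_{\mathbf j}$. By independence,
$$H_{\sigma_i}(A)_k = (1 - \rho)\rho^i x_k/M \quad \text{for } k \in B. \tag{6}$$

Given $\mathbf j$ and the sets $\mathbf C_l$, the integral is a signed measure of total variation at most $4\beta^{i+1}$. It is supported on sets of width at most $1 + \sum_{l=0}^i |\mathbf C_l|$. Since $\mathbb E|\mathbf C_l| = M/r = 3/\beta$,
$$\mathrm{cost}(\sigma_i) \le 4\beta^{i+1} + 12(i+1)\beta^i.$$

**Summing the series.** Let $\sigma = \sum_{i \ge 1} \sigma_i$, which converges in total variation. The stop vector in (2) follows from (6) and $\sum_{i \ge 1}(1 - \rho)\rho^i = \rho$. Since $\beta \le 0.015$,
$$\mathrm{cost}(\sigma) \le \frac{4\beta^2}{1 - \beta} + \frac{12\beta(2 - \beta)}{(1 - \beta)^2} \le 25\beta.$$

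### A.3 Disjunctive Objective

Draw $\mathbf j \in F$ and $\mathbf k \in B$ uniformly and independently. Let $\mu$ be the distribution of
$$\mathbf Z = \{v_{\mathbf k}\} \cup \{e \in E_{\mathbf j} \setminus V : \mathbf k \in s(e)\}.$$
This set always meets $V$. Fix $A \ne V$.

At a front position $j$, we have $H_\mu(A)_j = c(a_j)$, where $c(v_j) = 0$ and $c(e) = |s(e) \cap B|/M^2 \le r/M^2$ for the other items of $E_j$.

A stop at a back position $k$ requires $\mathbf k = k$ and $x_k = 1$. In that case, (1) shows that $A$ passes the front if and only if $\mathbf j \in X$. Hence $H_\mu(A)_k = \rho x_k/M$.

By (2), Lemma 1 applies to $\mu$ and $-\sigma$ on $\Theta' = \Theta \setminus \{V\}$, with $c = 0$ in the back. Here $\gamma \le \Gamma \le r/M \le \beta$. The measure $\mu + \mu'$ has mass in $[1, 1 + 26\beta]$. Let $P_V$ be its normalization. Under $P_V$, all $A \ne V$ have the same feedback distribution, and
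$$f(A) \le 26\beta \le \delta, \qquad f(V) \ge \frac{1}{1 + 26\beta} \ge 1 - \delta.$$

### A.4 Conjunctive Objective

Let $\mu_0$ be the distribution of $E_{\mathbf k} \setminus \{v_{\mathbf k}\}$ for a uniform $\mathbf k \in B$. This set never meets $V$. The stop vector of $\mu_0$ is zero in the front and $(1 - x_k)/M$ at $k \in B$.

Next take $i = 0$ in Appendix A.2, so that $0 \le \lambda \le \beta$, and define
$$\mu_1 = \mathbb E \int_0^\beta \langle G_\theta^+ \cup V[\mathbf C_0] \rangle\, d\theta.$$
This is a nonnegative measure of mass $\beta$. As in (6), its stop vector at $k \in B$ is $(1 - \rho)x_k/M$. At $j \in F$, it equals
$$\big(\beta - \mathbb E[\lambda(a_j) \mid \mathbf j = j]\big)/M,$$
which depends only on $a_j$ and lies in $[0, \beta/M]$.

Let $\mu = \mu_0 + \mu_1$. For $A \ne V$ and $k \in B$,
$$H_{\mu + \sigma}(A)_k = \frac{(1 - x_k) + (1 - \rho)x_k + \rho x_k}{M} = \frac1M.$$
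So Lemma 1 applies to $\mu$ and $\sigma$ on $\Theta \setminus \{V\}$, with $\Gamma \ge 1$ and $\gamma \le \beta$. The measure $\mu + \mu'$ has mass at most $1 + 27\beta$. Let $P_V$ be its normalization. Under $P_V$, all $A \ne V$ have the same feedback distribution, and
$$f(A) \le 1 - \frac{1}{1 + 27\beta} \le \delta, \qquad f(V) \ge \frac{1}{1 + 27\beta} \ge 1 - \delta.$$

### A.5 Hiding the Optimal Solution

For any $p'$ that defines a solution, the map $(k, \pi) \mapsto (k, \pi + p'(k, \cdot))$ permutes each layer and sends $A_p$ to $A_{p + p'}$. Let $P_{A_{p'}}$ be the image of $P_{A_0}$ under this map. This defines $P_V$ for every $V \in \Theta$.

Under $P_V$, solution $V$ has some feedback distribution $Q'$, and all other solutions have some feedback distribution $Q$. Neither depends on $V$. Lemma 2 with $N_V = \{V\}$ and $\eta = 1/|\Theta|$ proves Theorem 1. ∎

*Proof of Corollary 1.* The algorithm MOSS has regret $O(\sqrt{Nn})$ on $N$ arms [21], which gives the upper bound.

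For the lower bound, let $P^Q$ draw a position $k \sim Q$ and return $E_k$, or $\emptyset$ if $k = \infty$. Under $P^Q$, every solution has feedback distribution $Q$. Define $P^{Q'}$ in the same way, and consider
$$\tfrac12 P^{Q'} + \big(\tfrac12 - \varepsilon\big) P^Q + \varepsilon P_V.$$
The feedback can be simulated by tossing a coin and sampling from $Q'$ on heads and from $Q$ on tails. The probability of heads is $1/2 + \varepsilon$ for $V$ and $1/2$ for any other solution. Each play of $A \ne V$ has regret at least $(1 - 2\delta)\varepsilon \ge \varepsilon/2$.

The regret is therefore at least half of that of some algorithm on $|\Theta|$ Bernoulli arms with these means. For a suitable $\varepsilon \le 1/4$ and a uniformly random $V$, the latter is $\Omega(\min\{n, \sqrt{|\Theta| n}\})$ [20, proof of Theorem 5.1]. ∎

## B Proof of Theorem 2

Let $b = 32hr^4$ and $q = 8b$, so that $K = b^h$.

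### B.1 The Network

Network $\mathcal G_0$ is a single link. Network $\mathcal G_i$ consists of $b$ stages in series, and each stage consists of $q$ parallel copies of $\mathcal G_{i-1}$. We use $\mathcal G_h$. It has $L = (bq)^h = 8^h K^2 \le K^3$ links.

Index the positions along a path by the words of $[b]^h$ in lexicographic order. They are the leaves of the $b$-ary tree of words of length at most $h$. A path is specified by a label $y(u) \in \mathbb Z_q$ for each nonempty word $u$, which names the copy used in stage $u$. Its link at position $k$ is identified by $k$ and the labels of the $h$ nonempty prefixes of $k$, listed from the shortest. The *depth* of a link is the number of leading zeros in this list.

We first plant the path $V = (v_1, \dots, v_K)$ with $y = 0$, and again write $x_k = \mathbb 1\{a_k = v_k\}$. A word $u$ is *aligned* in a path $A$ if all nonempty prefixes of $u$, including $u$, have label zero. Equivalently, the link of $A$ at any given position below $u$ has depth at least $|u|$. Let $N_V$ be the set of paths with more than $r$ nonempty aligned words.

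To bound the size of $N_V$, draw the labels uniformly. Explore the tree from the root, revealing the $b$ labels of the children of one aligned word at a time. If the path lies in $N_V$, then $r + 1$ zeros appear within the first $(r+1)b$ revealed labels. Therefore
$$\frac{|N_V|}{|\Theta|} \le \binom{(r+1)b}{r+1} q^{-(r+1)} \le \Big(\frac{\exp(1)}{8}\Big)^{r+1} \le \exp(-r). \tag{7}$$

### B.2 The Main Users

Let $u$ be a word with $|u| < h$. There are $K_u = b^{h - |u|}$ positions below it. Let $F_u$ be those below its first $b/2$ children, and let $B_u$ be the rest. Let $m_u$ be the number of the first $b/2$ children of $u$ that are aligned in $A$.

Draw $\mathbf i \in \{0, \dots, h-1\}$ uniformly, and then $\mathbf u \in [b]^{\mathbf i}$ uniformly. Draw $\mathbf j \in F_{\mathbf u}$ and $\mathbf k \in B_{\mathbf u}$ uniformly and independently. Let $\mu$ be the distribution of
$$\mathbf Z = \{v_{\mathbf k}\} \cup \{e \in E_{\mathbf j} : \mathrm{depth}(e) = \mathbf i\}.$$
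This set always meets $V$. Each possible value of $(\mathbf u, \mathbf j)$ has probability $2/(hK)$, and so does each possible value of $(\mathbf u, \mathbf k)$. A path can stop at position $k$ in two ways.

1. We have $\mathbf j = k$ and $\mathbf i = \mathrm{depth}(a_k)$. At most one value of $(\mathbf u, \mathbf j)$ qualifies. So this event has a probability $c(a_k) \in \{0, 2/(hK)\}$ that depends only on the link $a_k$.

2. We have $\mathbf k = k$ and $x_k = 1$, and the path passes position $\mathbf j$. Since $x_k = 1$, the word $\mathbf u$ is aligned and $\mathrm{depth}(a_{\mathbf j}) \ge \mathbf i$. So the path passes $\mathbf j$ if and only if the child of $\mathbf u$ that is a prefix of $\mathbf j$ is aligned.

Hence
$$H_\mu(A)_k = c(a_k) + \frac{4}{hKb} \sum_{u :\, k \in B_u} m_u x_k. \tag{8}$$

### B.3 Cancelling the Remaining Signal

Markov's inequality states that $|p'(1)| \le 2r^2 \max_{[0,1]} |p|$ for every real polynomial $p$ of degree at most $r$. By the Hahn–Banach and Riesz theorems, the functional $p \mapsto p'(1)$ is represented by a signed measure $\tau$ on $[0, 1]$ of total variation at most $2r^2$. In particular,
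$$\int z^m\, d\tau(z) = m \quad \text{for } m = 0, \dots, r. \tag{9}$$

Fix $u$ and $z, z' \in [0, 1]$. We draw two independent random sets of links.

- Select each of the first $b/2$ children of $u$ independently with probability $1 - z$. For each selected child, put into $\mathbf G$ all links of depth greater than $|u|$ at the first position below that child. Then $A$ avoids $\mathbf G$ with probability $z^{m_u}$.
- Put each $v_k$ with $k \in B_u$ into $\mathbf G'$ independently with probability $1 - z'$.

Define
$$\sigma_u = \iint \mathbb E\big[\langle \mathbf G \cup \mathbf G' \rangle - \langle \mathbf G \rangle\big]\, d\tau(z)\, d\tau(z').$$
Its total variation is at most $8r^4$, so $\mathrm{cost}(\sigma_u) \le 8r^4 K_u$. Its stop vector vanishes outside $B_u$ and wherever $x_k = 0$.

Now let $A \notin N_V$, and let $k \in B_u$ satisfy $x_k = 1$. Let $l$ be the number of positions $k' < k$ in $B_u$ with $x_{k'} = 1$. These positions and $k$ are aligned words, so $l + 1 \le r$. Also $m_u \le r$. By (9),
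$$H_{\sigma_u}(A)_k = \int z^{m_u}\, d\tau(z) \int (z')^l (1 - z')\, d\tau(z') = -m_u.$$
Thus $\sigma = \frac{4}{hKb} \sum_u \sigma_u$ cancels the second term of (8) for all $A \notin N_V$. Since $\sum_u K_u = hK$,
$$\mathrm{cost}(\sigma) \le 32r^4/b = 1/h.$$

Apply Lemma 1 on $\Theta \setminus N_V$, with $\gamma \le \Gamma \le 2/h$. The measure $\mu + \mu'$ has mass in $[1, 1 + 3/h]$. Let $P_V$ be its normalization. Then $f(V) \ge 1 - 3/h$, and all $A \notin N_V$ have the same feedback distribution and $f(A) \le 3/h$.

Adding a fixed labeling to $y$ modulo $q$ permutes the links of each layer and maps paths to paths. These shifts carry $P_V$ and $N_V$ to every other planted path. By (7), Lemma 2 applies with $\eta = \exp(-r)$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 3

Cut each solution into at most $\kappa$ consecutive *segments* of at most $d$ items, and treat the segments as sets. There are at most $L^d$ distinct segments. Let $A^*$ be an optimal solution.

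**Disjunctive objective.** For each segment $S$, fix one solution $A_S \supseteq S$. By the union bound, some segment $S$ of $A^*$ has $g(S) \ge f^*/\kappa$, and so $f(A_S) \ge f^*/\kappa$. Running MOSS [21] on the solutions $A_S$ gives the claim.

**Conjunctive objective.** Let $T(S)$ be the number of past steps in which $S$ was a segment of the played solution. Let $U(S)$ be the number of these steps in which the first failure was in $S$. The *index* of $S$ is
$$\frac{U(S)}{T(S)} - \sqrt{\frac{2\log n}{T(S)}},$$
or zero if $T(S) = 0$. The agent plays a solution whose largest segment index is smallest.

Over the steps counted by $T(S)$, the indicators of $\mathbf Z_t \cap S \ne \emptyset$ are i.i.d. with mean $g(S)$. Their sum is at least $U(S)$. Every segment of $A^*$ has $g(S) \le 1 - f^*$. By Hoeffding's inequality and a union bound, with probability at least $1 - \kappa/n^3$, all segments of $A^*$ have index at most $1 - f^*$ at all times.

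On this event, every played segment has index at most $1 - f^*$ when it is played. Applying this to the last play of $S$, we see that the final counts satisfy
$$U(S) \le (1 - f^*)\,T(S) + \sqrt{2T(S)\log n} + 1.$$
The number of failures is $\sum_S U(S)$, and $\sum_S T(S) \le \kappa n$. By the Cauchy–Schwarz inequality,
$$1 - \bar f_n \le \kappa(1 - f^*) + \sqrt{\frac{2\kappa L^d \log n}{n}} + \frac{L^d}{n} + \frac{\kappa}{n^3}.$$
If the square root exceeds one, the claim is trivial. Otherwise it dominates each of the last two terms. ∎

### C.2 Proof of Theorem 4

We repeat the argument of [12] with estimation errors. Write $g(S \mid S') = g(S \cup S') - g(S')$. Any path $S$ that starts at the source extends to a feasible path, and when that path is played, $P(\mathbf O_t \le |S|) = g(S)$. So $g(S)$ can be estimated by repeated play. Suppose for now that all estimates have error at most $\xi$.

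Let $S$ be a path from the source to a vertex $u$. Procedure $\mathrm{RG}(i, S, v)$ returns a path from $u$ to $v$ with at most $b^i$ links, or fails if there is none.

- If $i = 0$, the candidates are all such paths.
- If $i \ge 1$, try every sequence of vertices $u_1, \dots, u_b$ with $u_b = v$. Compute $W_l = \mathrm{RG}(i - 1, SW_1 \cdots W_{l-1}, u_l)$ for $l = 1, \dots, b$. If no call fails, $W_1 \cdots W_b$ is a candidate.

The procedure returns the candidate $\hat W$ with the largest estimate of $g(S\hat W)$. We claim that every path $W^*$ from $u$ to $v$ with at most $b^i$ links satisfies
$$g(\hat W \mid S) \ge \frac{g(W^* \mid S)}{i + 1} - \varepsilon_i, \qquad \text{where } \varepsilon_0 = 2\xi,\ \ \varepsilon_i = b\varepsilon_{i-1} + 2\xi.$$

This is clear for $i = 0$. For $i \ge 1$, split $W^*$ into $b$ possibly empty pieces $W_l^*$ of at most $b^{i-1}$ links. Let $W = W_1 \cdots W_b$ be the candidate for their endpoints. By induction and submodularity,
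$$g(W_l \mid SW_1 \cdots W_{l-1}) \ge \frac{g(W_l^* \mid SW)}{i} - \varepsilon_{i-1}.$$
Submodularity and monotonicity also give
$$\sum_l g(W_l^* \mid SW) \ge g(W^* \mid SW) \ge g(W^* \mid S) - g(W \mid S).$$
Summing over $l$ and rearranging yields $g(W \mid S) \ge g(W^* \mid S)/(i+1) - b\varepsilon_{i-1}$. Choosing among the candidates by their estimates loses at most $2\xi$, which proves the claim.

Call the procedure with $i = h$, the empty path and the sink. Since $\varepsilon_h \le 4b^h\xi$, it suffices to take $\xi = \varepsilon/(4b^h)$. There are at most $L + 1$ vertices, so the recursion makes $L^{O(bh)}$ estimates. We use fresh samples for each of them. Hoeffding's inequality and a union bound give the stated number of steps. ∎

### C.3 Proof of Proposition 1

For each $k \le K$, there is a multilinear polynomial of degree at most $D = O(\sqrt{K\log(1/\varepsilon)})$ that is within $\varepsilon/4$ of the AND function on $\{0,1\}^k$ [19]. It is bounded by $2$ on the cube, so by Möbius inversion its coefficients are at most $2^{D+1}$ in absolute value.

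Substitute the bits $\mathbb 1\{e \notin \mathbf Z\}$ for $e \in A$ and take expectations. This expresses $g(A)$, to within $\varepsilon/4$, as a known affine function of the values $g(S)$ with $S \subseteq A$ and $1 \le |S| \le D$. Over all solutions, there are at most $L^D$ such sets.

Under either assumption, the agent can sample the indicator of $\mathbf Z \cap S \ne \emptyset$. It plays a solution that contains $S$, listing $S$ first if it may reorder. Estimating each $g(S)$ to within $\varepsilon/(8(2L)^D)$ determines every $f(A)$ to within $\varepsilon/2$. The solution with the best estimate is then $\varepsilon$-optimal. Hoeffding's inequality and a union bound give the stated number of steps. ∎

## D Technical Lemmas

*Proof of Lemma 1.* Let $Z$ meet the layers $k_1 < \dots < k_m$. For $i \in [m]$, define
$$Z_i = (E_{k_i} \setminus Z) \cup \Big(Z \cap \bigcup_{k > k_i} E_k\Big).$$
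We claim that, for every solution $A$,
$$H_{\langle Z \rangle + \langle Z_1 \rangle + \dots + \langle Z_m \rangle}(A)_k = \mathbb 1\{k \in \{k_1, \dots, k_m\}\}. \tag{10}$$

None of these sets meets any other layer, so fix $k = k_l$. Exactly one of $Z, Z_1, \dots, Z_{l-1}$ does not stop $A$ before position $k_l$. It is $Z_i$ for the largest $i < l$ with $a_{k_i} \in Z$, or $Z$ itself if there is no such $i$. This set stops $A$ at $k_l$ if and only if $a_{k_l} \in Z$. The set $Z_l$ stops $A$ at $k_l$ if and only if $a_{k_l} \notin Z$. The sets $Z_i$ with $i > l$ do not meet layer $k_l$. This proves (10).

Now discard the mass of $\sigma$ at the empty set, keep its other positive masses, and replace each negative mass $\sigma(Z)\langle Z \rangle$ by $|\sigma(Z)| \sum_i \langle Z_i \rangle$. The result is a nonnegative measure $\nu$ of mass at most $\mathrm{cost}(\sigma)$. By (10), $H_\nu(A) = H_\sigma(A) + \zeta$, where $\zeta$ is a nonnegative vector that does not depend on $A$ and whose entries sum to at most $\mathrm{cost}(\sigma)$.

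Next let
$$\nu' = \sum_{k=1}^K \int_{\min_{E_k} c}^{\max_{E_k} c} \big\langle \{e \in E_k : c(e) \le \theta\} \big\rangle\, d\theta.$$
This measure has mass $\gamma$, and $H_{\nu'}(A)_k = \max_{E_k} c - c(a_k)$. With $\mu' = \nu + \nu'$, every $A \in \Theta'$ satisfies
$$H_{\mu + \mu'}(A)_k = \max_{E_k} c + \zeta_k,$$
which proves the lemma. ∎

*Proof of Lemma 2.* Run the algorithm on i.i.d. feedback from $Q$, and draw $V \in \Theta$ uniformly and independently of this run. By a union bound, the run plays a solution in $N_V$ with probability at most $n\eta$.

The run under $P_V$ can be coupled with this one so that they agree until the first play in $N_V$. So, for some $V$, the run under $P_V$ enters $N_V$ with probability at most $n\eta$. Solutions outside $N_V$ have expected reward at most $\delta$, and all others at most one. Hence $\bar f_n \le \delta + n\eta$. ∎
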